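# The Price of Shallow Frontiers: Sharp Volume Guarantees for Unions of Flows via Cuckoo Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Super-level-set regression represents a prediction region as a union of $K$ ellipsoids, each deformed by a volume-preserving flow. Its expressivity guarantees allow arbitrary diffeomorphisms, whereas its implementation uses a few additive coupling layers. We determine how much volume this restriction can cost, for every depth and every $K$. The results cover planar responses and, in any dimension, the mask whose first layer reads one coordinate. With two layers, the worst-case ratio to the volume of the highest density region is exactly $1+e^{-Kc_K}/(Kc_K)$, where $c_K$ is the load threshold of $K$-ary cuckoo hashing. For the sum of component volumes, which is the quantity minimized in training, it is exactly $1/c_K$. Thus one two-layer flow can be arbitrarily wasteful, while two of them cost a factor $1+1/e$ in volume. With one layer no finite union suffices, and with three layers a single flow loses nothing. No smoothness or topological assumption is needed.

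## 1 Introduction

The smallest region containing a response $Y\in\mathbb R^d$ with conditional probability $\tau$ is a super-level set of its conditional density (Hyndman, 1996). Braun, Jordan and Bach (2026) learn this highest density region (HDR) directly, by minimizing volume over a class of *frontier functions*. Their most flexible frontier describes a union of $K$ ellipsoids, each pulled back by a volume-preserving flow. They show that it represents any $K$ disjoint smooth balls, provided the flows range over all volume-preserving diffeomorphisms.

The flows that are trained, however, consist of a small number of additive coupling layers. Capacity can then be added in two ways: with more layers or with more components. In this work, we ask how well components can substitute for layers. *With $K$ flows of depth $D$, how much larger than the HDR must a valid region be?*

One might expect the answer to depend on the number of modes. From depth two on, two components already give a bound that holds for every density. The reason is that two coupling layers act as a hash table. The first sends small pieces of the target to rows, and the second lets each row bring one piece into the ellipsoid. With $K$ components, each piece has $K$ rows to choose from, as in cuckoo hashing.

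The main difficulty is the converse. A flow is chosen after the density is known. It can work at arbitrarily fine scales, and different components can cut the target in unrelated ways. We show that on suitable densities none of this freedom improves on hashing. Table 1 lists the resulting constants.

| Components $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Threshold $c_K$ | 0 | 0.5 | 0.9179 | 0.9768 | 0.9924 |
| Sum of component volumes | $\infty$ | 2 | 1.0894 | 1.0238 | 1.0076 |
| Volume of the union | $\infty$ | 1.3679 | 1.0231 | 1.0051 | 1.0014 |

**Table 1. Worst-case ratio to the HDR volume at depth two.** The values do not depend on the coverage level or the dimension.

**Summary of contributions.**

- We compute the worst-case volume ratio for every depth and number of components, for both the true volume and the training proxy (Theorem 3.1).
- At depth two, we compute the whole worst-case curve of coverage against proxy volume, within each class of equimeasurable densities (Theorem 3.2).
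- We transfer the sharp constants to the conditional objective of super-level-set regression (Corollary 3.3).

## 2 Related work

**Expressivity of frontiers.** The closest results are Propositions 4.1 and 4.3 of Braun et al. (2026). They give exact representation, with unrestricted flows and one flow per connected component. We fix the architecture and allow any target. Statistical analyses of highest density sets, such as that of Ohn (2026), concern estimation error, which we do not study.

**Universality of coupling flows.** Affine coupling flows are universal (Teshima et al., 2020), and three affine layers suffice in Wasserstein distance (Koehler et al., 2021). The latter construction contracts volume. Additive flows of unbounded depth approximate measure-preserving maps in $L^p$ (Zhu et al., 2022), although they are not universal as density models (Draxler et al., 2024). Without measurability constraints, boundedly many shears generate every permutation of the plane (Abért and Keleti, 2002). To our knowledge, the volume lost by a union of non-universal flows has not been studied. Our three-layer construction uses the three-shear rotation of Paeth (1986) and the device of separating strips by a shear (see, e.g., Álvarez-López et al., 2026).

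**Hashing and matchings.** Compressing a sparse table by shifting columns and then rows goes back to Tarjan and Yao (1979). Cuckoo hashing is due to Pagh and Rodler (2004). Its thresholds for $K\ge3$ were found by Dietzfelbinger et al. (2010), Fountoulakis and Panagiotou (2012), and Frieze and Melsted (2012). We use the matching formula of Bordenave et al. (2013), transferring it through a local limit as Dietzfelbinger and Walzer (2019) do for another structured model. We also use the locality of the matching number (Nguyen and Onak, 2008; Elek and Lippner, 2010). Our contribution is the reduction, in both directions, between the geometric problem and these matching problems.

## 3 The price of a shallow frontier

We first omit the covariate. Let $d\ge2$ and $b=d-1$, and write $y=(u,v)\in\mathbb R\times\mathbb R^b$. Lebesgue measure is $|\cdot|$, cardinality is $\#$, and $[n]=\{0,\dots,n-1\}$.

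A *flow of depth $D$* alternates $D$ additive coupling layers (Dinh et al., 2014),
$$
(u,v)\mapsto(u,\,v+f(u)),\qquad (u,v)\mapsto(u+g(v),\,v),
$$
starting with the first kind. Each layer has its own Borel shift. In the plane, this is the only alternating architecture, up to exchanging the coordinates.

Given flows $T_1,\dots,T_K$ of depth $D$, the sub-level sets of the frontier
$$
G(y)=\min_k\|L_k(T_k(y)-\mu_k)\|_2^2
$$
have the form $C=\bigcup_k C_k$, where $C_k=T_k^{-1}(E_k)$ and the $E_k$ are arbitrary ellipsoids. We call $C$, with this representation, a *$(D,K)$-region*. The training proxy of Braun et al. (2026) is
$$
\Omega(C)=\sum_k|E_k|,\qquad\text{so that}\qquad |C|\le\Omega(C)\le K|C|.
$$

Fix $\tau\in(0,1)$. For a density $p$, let $V_\tau(p)$ be the least volume of a set of probability at least $\tau$. Define
$$
\kappa^{\rm vol}_{D,K}=\sup_p\frac{\inf\{|C|:\int_Cp\ge\tau\}}{V_\tau(p)},\qquad
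\kappa^{\rm proxy}_{D,K}=\sup_p\frac{\inf\{\Omega(C):\int_Cp\ge\tau\}}{V_\tau(p)},
$$
where the infima run over $(D,K)$-regions.

Let $\psi(\alpha)=\alpha+(1-\alpha)\log(1-\alpha)$, with $\psi(1)=1$, and set
$$
\Psi_K(m,V)=\min_{0\le\alpha\le1}\big\{m(1-\alpha^K)+V\psi(\alpha)\big\},\qquad
c_K=\inf_{0<\alpha\le1}\frac{\psi(\alpha)}{\alpha^K}.
$$
The constant $c_K$ is the cuckoo hashing threshold, with $c_1=0$ and $c_2=1/2$. The function $\Psi_K$ is homogeneous of degree one, and it is nondecreasing and 1-Lipschitz in each argument. Moreover $\Psi_K(m,V)\le m$, and
$$
\Psi_K(m,V)=m\iff m\le c_KV,\qquad \Psi_1(m,V)=V(1-e^{-m/V}).\tag{1}
$$

**Theorem 3.1 (Price of depth and components).** *Let $d\ge2$, $K\ge1$ and $\tau\in(0,1)$. Both ratios are infinite for $D=1$, and both equal one for $D\ge3$. For $D=2$,*
$$
\kappa^{\rm proxy}_{2,K}=\frac1{c_K},\qquad \kappa^{\rm vol}_{2,K}=1+\frac{e^{-Kc_K}}{Kc_K},
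$$
*with the convention $1/0=\infty$.*

At depth two we can describe every volume budget. For integrable $p\ge0$, let $m_p(t)=|\{p>t\}|$, and let $p^*$ be the decreasing rearrangement of $p$ on $(0,\infty)$. Write
$$
M_K(p,V)=\sup\Big\{\int_Cp:\ C\text{ a }(2,K)\text{-region},\ \Omega(C)\le V\Big\}.
$$
The best unrestricted set of volume $V$ captures mass $\int_0^\infty\min(m_p(t),V)\,dt$. In the worst case, the architecture replaces this minimum by $\Psi_K$.

**Theorem 3.2 (Worst-case coverage curve).** *For every density $p$ and every $V>0$,*
$$
\inf_{\tilde p\,:\ \tilde p^*=p^*}M_K(\tilde p,V)=\int_0^\infty\Psi_K(m_p(t),V)\,dt.\tag{2}
$$

Now let the frontier depend measurably on a covariate $X$. Let $q_\tau(X)$ be the conditional $\tau$-quantile of $G(X,Y)$, and let $C_G(X)=\{y:G(X,y)\le q_\tau(X)\}$.

**Corollary 3.3 (Conditional objective).** *If $Y$ has conditional density $p(\cdot\mid X)$, then over frontiers with $K$ components of depth $D$,*
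$$
\inf_G\ \mathbb E\,|C_G(X)|\le\kappa^{\rm vol}_{D,K}\ \mathbb E\,V_\tau(p(\cdot\mid X)).
$$
*The same holds for $\Omega$ with $\kappa^{\rm proxy}_{D,K}$. Neither constant can be lowered.*

**Remark 3.4.** The results are unchanged if the shifts must be smooth or must be ReLU networks. They may also be required to vanish at the origin, since constants can be pushed through later layers into $\mu_k$. In Theorem 3.1, the supremum may be restricted to finite Gaussian mixtures.

### 3.1 Proof strategy

The theorems follow from three propositions. All proofs are in Appendix A. A *grid function* has bounded support and is constant on the cubes of some regular grid. A *grid set* is a finite union of such cubes.

The first proposition is the hashing construction. Rows that receive no piece of the target waste volume. Part (b) makes all $K$ components waste it on the same set, which explains the factor $1/K$ in the true-volume constant.

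**Proposition 3.5 (Construction).** *Let $V,\varepsilon>0$.*

*(a) Every grid function $p\ge0$ satisfies $M_K(p,(1+\varepsilon)V)\ge\int_0^\infty\Psi_K(m_p(t),V)\,dt$.*

*(b) Let $K\ge2$, let $A$ be a grid set, and let $V=|A|/c_K$. There are $(2,K)$-regions $C^n$ with $\Omega(C^n)\le(1+\varepsilon)V$ and $|A\setminus C^n|\to0$ such that*
$$
\limsup_n|C^n|\le|A|+Ve^{-Kc_K}/K+\varepsilon V.
$$

The hard targets are sparse random unions of thin bands. Fix an integer $\ell\ge1$ and $\rho\in(0,1)$, and put $\lambda=-\log(1-\rho)$. Let $W_N$ contain each point of $[N]^b$ independently with probability $\rho$, and define
$$
A_N=\{(u,v)\in[0,\ell)\times[0,1)^b:\ \lfloor Nv\rfloor\in W_N\}.\tag{3}
$$

**Proposition 3.6 (Hard targets).** *Almost surely, $|A_N|\to\rho\ell$ and, for all $K$ and $V$,*
$$
\limsup_N M_K(\mathbf 1_{A_N},V)\le\Psi_K(\lambda\ell,V)+\rho\sqrt{2K\ell V}.
$$
*For $(1,K)$-regions, the right-hand side can be replaced by $\rho V$.*

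The flows have unbounded complexity, so we cannot take a union bound over them. Instead, we bound the covered volume by a matching number. We then show that this number depends on $W_N$ essentially through polynomially many statistics, all of which concentrate.

**Proposition 3.7 (Three layers).** *Let $A,B$ be grid sets on a common grid, with $|A|\le|B|$. For every $\varepsilon>0$, some flow $T$ of depth three satisfies $|A\setminus T^{-1}(B)|<\varepsilon$.*

## 4 Examples of shallow frontiers

**A single two-layer flow.** For $K=1$, the right-hand side of (2) is $\int_0^\infty p^*(s)e^{-s/V}ds$, whereas the HDR of volume $V$ captures $\int_0^Vp^*(s)\,ds$. The sharp cutoff becomes an exponential weight. By Chebyshev's integral inequality, $M_1(p,V_\tau(p))\ge(1-1/e)\tau$ for every $p$. Reaching coverage $\tau$ can nevertheless require an arbitrarily large multiple of $V_\tau(p)$.

**A union of two-layer flows.** Braun et al. (2026) report that trained components overlap little. On the hard densities, substantial overlap is necessary for optimal volume. With $K=2$, nearly optimal regions have volume close to $(1+1/e)V_\tau$, while their component volumes sum to at least $(2-o(1))V_\tau$.

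**A single three-layer flow.** Their real-data experiments use three layers. For our mask, this is exactly the depth at which extra components stop lowering the optimal volume, even for multimodal targets. At that depth, any benefit of a union must come from limited width, optimization or estimation.

## 5 Conclusion

We determined the worst-case volume cost of replacing an arbitrary volume-preserving map by a union of shallow additive flows. Depth two is the only depth at which this cost depends on the number of components, and there it is given by the cuckoo hashing threshold.

These are population results, and we do not bound the widths or Lipschitz constants of the shifts. All components use the same mask. In dimension $d\ge3$, we do not determine the constants for masks whose first layer reads several coordinates. The rows of an ellipsoid are then ellipsoids of dimension at least two, which do not tile, so our two-layer argument does not apply.

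## References

- Abért, M. and Keleti, T. (2002). Shuffle the plane. *Proc. Amer. Math. Soc.* 130.
- Álvarez-López, A., Cheng, J., Zhang, L. and Li, Q. (2026). Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207.
- Bordenave, C., Lelarge, M. and Salez, J. (2013). Matchings on infinite graphs. *Probab. Theory Related Fields* 157. arXiv:1102.0712.
- Braun, S., Jordan, M. I. and Bach, F. (2026). Super-level-set regression: conditional quantiles via volume minimization. arXiv:2605.06210.
- Dietzfelbinger, M., Goerdt, A., Mitzenmacher, M., Montanari, A., Pagh, R. and Rink, M. (2010). Tight thresholds for cuckoo hashing via XORSAT. *ICALP*.
- Dietzfelbinger, M. and Walzer, S. (2019). Dense peelable random uniform hypergraphs. arXiv:1907.04749.
- Dinh, L., Krueger, D. and Bengio, Y. (2014). NICE: non-linear independent components estimation. arXiv:1410.8516.
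- Draxler, F., Wahl, S., Schnörr, C. and Köthe, U. (2024). On the universality of volume-preserving and coupling-based normalizing flows. *ICML*.
- Elek, G. and Lippner, G. (2010). Borel oracles. An analytical approach to constant-time algorithms. *Proc. Amer. Math. Soc.* 138.
- Fountoulakis, N. and Panagiotou, K. (2012). Sharp load thresholds for cuckoo hashing. *Random Structures Algorithms* 41.
- Frieze, A. and Melsted, P. (2012). Maximum matchings in random bipartite graphs and the space utilization of cuckoo hash tables. *Random Structures Algorithms* 41.
- Hyndman, R. J. (1996). Computing and graphing highest density regions. *Amer. Statist.* 50.
- Koehler, F., Mehta, V. and Risteski, A. (2021). Representational aspects of depth and conditioning in normalizing flows. *ICML*.
- Méasson, C., Montanari, A. and Urbanke, R. (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inform. Theory* 54.
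- Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* 4.
- Nguyen, H. N. and Onak, K. (2008). Constant-time approximation algorithms via local improvements. *FOCS*.
- Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.
- Paeth, A. W. (1986). A fast algorithm for general raster rotation. *Graphics Interface*.
- Pagh, R. and Rodler, F. F. (2004). Cuckoo hashing. *J. Algorithms* 51.
- Tarjan, R. E. and Yao, A. C. (1979). Storing a sparse table. *Comm. ACM* 22.
- Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M. and Sugiyama, M. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*.
- Zhu, A., Jin, P. and Tang, Y. (2022). Approximation capabilities of measure-preserving neural networks. *Neural Networks* 147.

## Appendix A Proofs

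### A.1 Auxiliary lemmas

We claim no novelty for the tools in this subsection. All graphs are bipartite, between *items* and *slots*, and $\nu$ denotes the size of a maximum matching. The sets of items that can be matched form a matroid, the transversal matroid. In particular, $\nu$ is a monotone submodular function of the set of items.

**Lemma A.1.** *Let $T_n,T$ be flows of the same depth whose shifts converge locally in measure. If $|B|<\infty$ and $|B_n\triangle B|\to0$, then $|T_n^{-1}B_n\triangle T^{-1}B|\to0$.*

*Proof.* Composition with a layer is an isometry of $L^1$. For a single layer, these isometries converge on compactly supported continuous functions, by Fubini's theorem and bounded convergence. Hence they converge strongly, and so do their products. Apply this to $\mathbf 1_B$ and use $|T_n^{-1}(B_n\triangle B)|\to0$. ∎

**Lemma A.2 (Bordenave et al., 2013, Theorem 3).** *Let $\Gamma_n$ be finite graphs whose ratio of items to slots tends to $c>0$. Suppose they converge locally weakly to the unimodular Galton–Watson tree with item degree $K$ and slot degree $\mathrm{Poisson}(Kc)$. Then $\nu(\Gamma_n)/\#\mathrm{slots}\to\Psi_K(c,1)$.*

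Their formula gives the matched fraction of items as $1-\max_{x\in[0,1]}[\alpha^K-\psi(\alpha)/c]$, where $\alpha=1-e^{-Kcx}$. The bracket is nonincreasing for $\alpha\ge1-e^{-Kc}$. The maximum may therefore be taken over $\alpha\in[0,1]$, which gives the stated form.

The next proof interpolates with single-site perturbations, in the manner of the Maxwell construction (Méasson et al., 2008) and of Hamilton–Jacobi comparison (Mourrat, 2021).

**Lemma A.3.** *Consider $n$ slots and $m$ items, each item having degree at most $K$. Partition the items into batches, and keep each batch independently with probability $\rho=1-e^{-\lambda}$. The resulting graph satisfies $\mathbb E\nu\le\Psi_K(\lambda m,n)$.*

*Proof.* A *pin* at a slot is an item adjacent to that slot only. Independently, take $\mathrm{Poisson}(t\lambda)$ copies of each batch and $\mathrm{Poisson}(h_s)$ pins at each slot $s$. Let $F(t,h)\in[0,n]$ be the expected matching number. Then $F$ is smooth and $\mathbb E\nu\le F(1,0)$.

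Call $s$ *blocked* if one more pin at $s$ would not increase $\nu$. By submodularity, this event is increasing in the Poisson counts. Differentiating in the Poisson mean gives $\partial_{h_s}F=1-\mathbb P(s\text{ blocked})$.

Fix $\alpha\in[0,1)$ and $\gamma>\lambda m(1-\alpha^K)$. The function
$$
F(t,h)-(1-\alpha)\sum_sh_s-\gamma t
$$
attains its maximum on $[0,1]\times[0,\infty)^n$. At a maximizer, $\partial_{h_s}F\le1-\alpha$, so every slot is blocked with probability at least $\alpha$. By the Harris inequality, all neighbors of a given item are blocked with probability at least $\alpha^K$.

An added item whose neighbors are all blocked cannot increase $\nu$. Otherwise a pin at the slot it uses would also increase $\nu$. By submodularity, the gain from adding a batch is at most the sum of the gains from its items. Thus, at the maximizer,
$$
\partial_tF\le\lambda m(1-\alpha^K)<\gamma,
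$$
which forces $t=0$. Consequently,
$$
F(1,0)-\gamma\le n\max_{h\ge0}\{1-e^{-h}-(1-\alpha)h\}=n\psi(\alpha).
$$
Let $\gamma$ decrease to $\lambda m(1-\alpha^K)$ and minimize over $\alpha$. ∎

**Lemma A.4.** *For integers $\Delta,R\ge1$, there is a bounded function $\chi$ of the ball of radius $R+1$ around an item with the following property. Every graph with $n$ vertices and degrees at most $\Delta$ satisfies*
$$
\Big|\nu-\sum_{\text{items }e}\chi(e)\Big|\le\Delta n/\sqrt R.
$$

*Proof.* By Kőnig's theorem, $\nu$ is the minimum over $y\in[0,1]^n$ of the convex function
$$
\sum_ay_a+\sum_{\text{edges }aa'}(1-y_a-y_{a'})_+.
$$
A subgradient has coordinates $1-\#\{a'\sim a:y_a+y_{a'}<1\}$, so its norm is at most $\Delta\sqrt n$. Run projected subgradient descent from $0$ with step $1/(\Delta\sqrt R)$. By the standard bound, the average $\bar y$ of the first $R$ iterates has value within $\Delta n/\sqrt R$ of $\nu$.

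Each $\bar y_a$ depends only on the ball of radius $R$ around $a$, and it vanishes if $a$ is isolated. To define $\chi$, assign each item term and each edge term to its item, and split each slot term equally among the neighbors of the slot. ∎

### A.2 Proof of Proposition 3.5

**Tables.** Let $h$ be the mesh of the grid. A *cell* is a grid cube in $\mathbb R^b$. Choose a ball $E_0$ with $K|E_0|\le(1+\varepsilon)V$ that contains finitely many boxes $I_s\times Q_s$ of total volume $V/K$. Here the $I_s$ are intervals and the $Q_s\subset\mathbb R^b$ are disjoint cubes. Put $\theta_s=K|I_s||Q_s|/V$, so that $\sum_s\theta_s=1$.

All components use the image of $E_0$ under the volume-preserving map $(u,z)\mapsto(u/n^b,nz)$. A *slot of type $s$ in table $k$* is a pair $(k,Z)$, where $Z\subset nQ_s$ is a cell. Each table has $n_s\sim n^b|Q_s|/h^b$ slots of type $s$. The slot $(k,Z)$ stands for the box $(I_s/n^b)\times Z\subset E_k$, which has volume $\omega_s=|I_s|h^b/n^b$.

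**Items.** Divide each grid interval in the $u$-projection of $\{p>0\}$ into subintervals with proportions $\theta_s$. Cut the $s$th subinterval into intervals of length $|I_s|/n^b$, called *strips of type $s$*, and discard the remainder. The items of type $s$ are the products of such a strip and a cell on which $p>0$. Each has volume $\omega_s$. A strip carries boundedly many items, at bounded heights.

**The flows.** On each strip of type $s$, let the first shift $f_k$ be a constant. Draw it uniformly from the $n_s$ grid vectors that carry $[0,h)^b$ into $nQ_s$, independently over strips and over $k$. Join an item to a slot $(k,Z)$ of its type if $f_k$ carries its cell to $Z$.

Suppose each slot selects at most one neighbor. On $Z$, let the second shift $g_k$ translate the strip of the selected item onto $I_s/n^b$. Then $T_k$ maps that item onto the box of the slot. Unspecified shifts are zero. In particular, every matching gives a region that covers all matched items.

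**The local limit.** Fix $s$, and fix $t\ge0$ with $c=m_p(t)/V>0$. Consider the graph on the slots of type $s$ and the items of type $s$ inside $\{p>t\}$. It has $(1+o(1))\theta_sV/\omega_s$ slots and $(1+o(1))\theta_sm_p(t)/\omega_s$ items.

Explore this graph from a uniform vertex, revealing all $K$ shifts of a strip when one of its items is first reached. After boundedly many steps, each unrevealed shift is conditioned only to avoid boundedly many values. Hence, with probability $1-o(1)$, the remaining slots of a new item exist and lie far from the boundary of $nQ_s$. They also lie far from all slots found earlier and from the images of the other revealed strips.

An unrevealed strip with $a$ items meets such a slot with probability $(1+o(1))a/n_s$, independently of the other strips, and through at most one item. These probabilities are uniformly small and sum to $Kc+o(1)$. The exploration therefore converges to the tree of Lemma A.2. Applying that lemma to the disjoint union of the graphs over all equally likely shifts gives
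$$
\omega_s\,\mathbb E\nu\to\theta_s\Psi_K(m_p(t),V).\tag{4}
$$

**Part (a).** Run the matroid greedy algorithm on the items in decreasing order of $p$. It returns one matchable set that has maximum size inside every $\{p>t\}$. There are finitely many distinct such sets. Summing (4) over $s$ and integrating over $t$ shows that the expected mass of the matched items tends to $\int_0^\infty\Psi_K(m_p(t),V)\,dt$. This proves (a).

**Part (b).** Take $p=\mathbf 1_A$, so that $c=c_K$. By (1) and (4), the unmatched volume tends to zero in expectation. In each table, the expected fraction of isolated slots of type $s$ tends to $e^{-Kc_K}$. Resampling one strip changes their number by $O(1)$, so the Efron–Stein inequality gives convergence in probability. Fix realizations along which all these limits hold.

Let each matched slot select its partner, and let every other non-isolated slot select any neighbor. The preimages of their boxes lie in $A$.

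Next, number the isolated slots of type $s$ in each table. For each number $i$ that occurs, create a new strip of type $s$, disjoint from all the others, carrying one dummy item. Define $f_k$ on this strip to send the dummy item to the $i$th isolated slot of table $k$, whenever that slot exists. Let these slots select it. The dummy items have total volume
$$
\sum_s\omega_sn_s\big(e^{-Kc_K}+o(1)\big)=Ve^{-Kc_K}/K+o(1).
$$
The parts of the $K$ ellipsoids outside the slot boxes have total volume at most $\varepsilon V+o(1)$. Adding these two contributions to $|A|$ proves (b). ∎

### A.3 Proof of Proposition 3.6

**Step 0: a family of tests.** Call a subset of $\mathbb R^b$ *simple* if it is an ellipsoid, an axis-parallel box, or the complement of one. A *test of order $q$* is a statistic of $W\subset[N]^b$ of the form
$$
\#\{x\in S:\ \mathbf 1_W(x+t_a)=\eta_a\text{ for all }a\}.
$$
Here $S$ is the trace on $[N]^b$ of an intersection of at most $q$ simple sets. There are at most $q$ vectors $t_a\in\mathbb Z^b$, each satisfying $S+t_a\subset[N]^b$, and the $\eta_a$ are bits.

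Simple sets have finite VC dimension. By Sauer's lemma, the number of distinct tests of order $q$ is polynomial in $N$. Changing one bit of $W$ changes a test by at most $q$. By McDiarmid's inequality, a deviation of $N^{3b/4}$ from the mean has probability at most $2\exp(-2N^{b/2}/q^2)$. The Borel–Cantelli lemma gives the following almost surely:

> (T) For each $q$, all tests of order $q$ evaluated at $W_N$ are within $o(N^b)$ of their expectations, uniformly.

Fix a realization satisfying (T). Then $|A_N|\to\rho\ell$. Below, $W'$ is a fresh Bernoulli($\rho$) subset of $[N]^b$. Expectations refer to $W'$ alone, with the region held fixed.

For depth one, each section of $C_k$ at fixed $u$ is an ellipsoid $E'\subset\mathbb R^b$ or a null set. For $\xi\in[0,1)^b$, the count $\#\{x\in W_N:(x+\xi)/N\in E'\}$ is a test. Integrating over $\xi$ and $u\in[0,\ell)$ gives $|A_N\cap C_k|\le\rho|C_k|+o(1)$, uniformly. This proves the last assertion of the proposition.

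Now fix $\varepsilon>0$, and let $C$ be any $(2,K)$-region with $\Omega(C)\le V$. All $o(1)$ terms below are uniform in $C$.

**Step 1: discretization.** Write $T_k(u,v)=(u+g_k(z),z)$, where $z=v+f_k(u)$. The section of $E_k$ at $z$ is an interval, of length $w_k(z)$ say. Absorbing its left endpoint into $g_k$, we may replace $E_k$ by $\{0\le u<w_k(z)\}$.

The nonempty sets $\{w_k>a\}$, for $a\ge0$, are nested ellipsoids. Round $w_k$ up to a multiple of $(\max w_k)/J$. This enlarges $C$ and multiplies $\int w_k$ by $1+O(1/J)$. By affine invariance, the implied constant depends only on $b$. Fix $J$ so that $\sum_k\int w_k\le V+\varepsilon/2$ after rounding.

Let $\delta=1/(NH)$ for an integer $H$. Replace the shifts by functions that are constant on the cells of the $\delta$-grid and take values in that grid. Replace the width on the cell indexed by $z\in\mathbb Z^b$ by $\delta n_k(z)$, where
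$$
n_k(z)=\lceil w_k(\delta z)/\delta\rceil.
$$
By Lemma A.1, for large $H$ we can do this while changing $|A_N\cap C|$ by at most $\varepsilon$ and ensuring
$$
n:=\sum_{k,z}n_k(z)\le(V+\varepsilon)\delta^{-d}.
$$
The integer $H$ depends on $C$, but all later estimates are uniform in $H$. Each $n_k$ takes at most $J$ nonzero values, and each of its level sets is the trace of an intersection of two simple sets.

From now on, $C$ is the discretized region and shifts are measured in units of $\delta$. The *items* are the $\ell\delta^{-d}$ small cubes $(i,j)\in[\ell NH]\times[NH]^b$. Item $(i,j)$ has *column* $i$ and *band* $\lfloor j/H\rfloor$. It is *present* if its band lies in $W$. In component $k$ it belongs to the *row* $(k,z)$, where $z=j+f_k(i)$. Component $k$ covers those items of the row whose columns lie in a certain interval of $n_k(z)$ integers.

**Step 2: from coverage to a matching.** For a column $i$ and $z\in\mathbb Z^b$, define
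$$
x_k(i,z)=\lfloor(z-f_k(i))/H\rfloor,\qquad r_k(i,z)=\#\{\text{columns }i'<i:\ x_k(i',z)=x_k(i,z)\}.
$$
Thus $r_k$ ranks an item among the items of its row that have the same band. The function $r_k(i,\cdot)$ is $H\mathbb Z^b$-periodic.

If $n_k(z)>0$, give row $(k,z)$ one slot $(k,z,r)$ for each residue $r$ modulo $n_k(z)$. Join its item in column $i$ to the slot with $r\equiv r_k(i,z)$. This defines a graph $\Gamma$ with $n$ slots and item degrees at most $K$. Let $\Gamma[W]$ be obtained by erasing the edges at absent items.

Take $W=W_N$. In each row, group the present items covered in that row by band, and retain a largest group. The items of this group have consecutive ranks, and there are at most $n_k(z)$ of them. They are therefore joined to distinct slots. Hence the items retained in at least one row can all be matched in $\Gamma[W_N]$.

If the groups in a row have sizes $a_x$, the number of discarded items satisfies
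$$
\Big(\sum_xa_x-\max_xa_x\Big)^2\le\sum_{x\ne x'}a_xa_{x'}\le P_k(z).
$$
Here $P_k(z)$ counts the ordered pairs of present items in the row that have different bands and columns at distance less than $n_k(z)$. By the Cauchy–Schwarz inequality,
$$
\delta^{-d}|A_N\cap C|\le\nu(\Gamma[W_N])+\sqrt{n\,\Pi(W_N)},\qquad \Pi=\sum_{k,z:\,n_k(z)>0}\frac{P_k(z)}{n_k(z)}.\tag{5}
$$

**Step 3: the discarded items.** Fix a component $k$, a nonzero value $a$ of $n_k$, columns $i,i'$ with $|i-i'|<a$, and $j_0\in[H]^b$. Consider the items $(i,j_0+Hx)$ for $x\in[N]^b$. The position in column $i'$ of the same row has band $x+t$, where $t$ does not depend on $x$.

If $t=0$, these pairs contribute nothing to $\Pi$. Otherwise they contribute $1/a$ times a test of order three. This test counts the $x$ for which the row has width $a$ and both $x$ and $x+t$ lie in $W$.

The weights $1/a$ sum to at most $2KJ\ell NH^d$ over all choices. By (T), $\Pi(W_N)=\mathbb E\,\Pi(W')+o(\delta^{-d})$. In a row of width $a$, an item has fewer than $2a$ possible partners, and two distinct bands are both present with probability $\rho^2$. Hence
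$$
\delta^d\,\Pi(W_N)\le2K\ell\rho^2+o(1).\tag{6}
$$

**Step 4: bounding degrees while keeping periodicity.** Tile $\mathbb Z^b$ by cubes of side $NH$. Call column $i$ a *candidate* for slot $(k,z,r)$ if both of the following hold:

- $r_k(i,z)\equiv r\pmod{n_k(z)}$;
- the cube $f_k(i)+[NH]^b$ meets the tile containing $z$.

The neighbors of a slot lie in distinct candidate columns. For fixed $k$, a column is a candidate for at most $2^b(NH)^b$ slots. So at most $2^bK\ell\delta^{-d}/\Delta$ slots have more than $\Delta$ candidates.

Fix an integer $\Delta\ge\max(K,2^bK\ell/\varepsilon)$ and delete these slots. The resulting graph $\Gamma'$ has degrees at most $\Delta$, and for every $W$,
$$
0\le\nu(\Gamma[W])-\nu(\Gamma'[W])\le\varepsilon\delta^{-d}.
$$
It has at most $(\ell+V+\varepsilon)\delta^{-d}$ vertices. By Lemma A.4, we can fix $R$, independently of $N$, $H$ and $C$, so that for every $W$,
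$$
\Big|\nu(\Gamma'[W])-\sum_e\chi_W(e)\Big|\le\varepsilon\delta^{-d}.
$$
Here $\chi_W$ is $\chi$ evaluated in $\Gamma'[W]$.

**Step 5: the local sum is a combination of tests.** Fix a column $i$ and $j_0\in[H]^b$. We explore the ball of radius $R+1$ in $\Gamma'$ around $(i,j_0+Hx)$, treating $x\in[N]^b$ as a variable and splitting its range into cases. Within a case, each vertex found has the form $(i',j'+Hx)$ or $(k,z'+Hx,r)$, with all other data fixed.

- To pass from an item to its slot in component $k$, split according to the tile containing its row $z'+Hx$ and the value of $n_k(z'+Hx)$. There are at most $2^b(J+1)$ cases. In each, periodicity shows that the residue $r$ and the list of candidates do not depend on $x$. In particular, whether the slot exists in $\Gamma'$ does not depend on $x$.
- To pass from a slot to its neighbors, split according to which of its at most $\Delta$ candidates $i'$ satisfy $z'+Hx-f_k(i')\in[NH]^b$. These are box conditions on $x$.

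This partitions $[N]^b$ into boundedly many sets, each the trace of an intersection of boundedly many simple sets. Within one set, coincidences between vertices do not depend on $x$. The ball is thus a fixed rooted graph, whose items have bands $x+t_a$ for boundedly many fixed $t_a$. All these bounds depend only on $b,K,J,\Delta,R$.

On each set, $\chi_W(i,j_0+Hx)$ is a fixed bounded function of the bits $\mathbf 1_W(x+t_a)$. Its sum over $x$ is therefore a linear combination of boundedly many tests, with bounded order and bounded coefficients. Applying (T) and summing over the $\ell NH^d$ pairs $(i,j_0)$ gives
$$
\sum_e\chi_{W_N}(e)=\mathbb E\sum_e\chi_{W'}(e)+o(\delta^{-d}).
$$

Combine this with Step 4, and apply Lemma A.3 with the bands as batches:
$$
\delta^d\nu(\Gamma[W_N])\le\delta^d\,\mathbb E\,\nu(\Gamma[W'])+3\varepsilon+o(1)\le\Psi_K(\lambda\ell,V+\varepsilon)+3\varepsilon+o(1).
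$$
Insert this bound and (6) into (5), and add the error $\varepsilon$ from Step 1. Taking the supremum over $C$, then $N\to\infty$, then $\varepsilon\to0$, proves the proposition. ∎

### A.4 Proof of Proposition 3.7

Cut the $u$-axis into intervals and discard any surplus of $B$. This decomposes the two sets into finitely many pairs $U\times F\subset A$ and $U'\times F'\subset B$ of equal volume. The intervals $U$ are disjoint, as are the intervals $U'$. The sets $F,F'$ are finite unions of cells, which we identify with subsets of $\mathbb Z^b$. For each pair, choose an additive map $\pi:\mathbb Z^b\to\mathbb Z$ that is injective on $F$ and on $F'$.

A *block* of scale $t>0$ consists of two bases
$$
a+t(\pi(F')+[0,1))\subset U,\qquad a'+t(-\pi(F)+[0,1))\subset U',
$$
together with an offset $o\in\mathbb Z^b$. For $i\in F$ and $j\in F'$, consider the box with base $a+t(\pi(j)+[0,1))$ and cell $i$. The three layers act as follows.

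1. The first adds $j+o$ to the cell index above this base. The cell becomes $i+j+o$.
2. For $z\in F+F'$, the second translates the row of cell $z+o$ by $a'-a-t\pi(z)$. The base becomes $a'+t(-\pi(i)+[0,1))$.
3. The third subtracts $i+o$ from the cell index above the new base. The cell becomes $j$.

So the part of $A$ above the first base is mapped onto the part of $B$ above the second. Finitely many blocks can be implemented together if their first bases are disjoint, their second bases are disjoint, and their offsets are far apart.

It remains to almost fill $U$ and $U'$ with bases. Choose $L\ge1$ so that each base fits in an interval of length $Lt$. The unused parts of $U$ and $U'$ are finite unions of intervals, of lengths $\sigma\,\#F'$ and $\sigma\,\#F$ for a common $\sigma$. This holds initially because the volumes are equal, and each block lowers $\sigma$ by $t$.

For small $t$, each unused part contains $\lceil\sigma/(2Lt)\rceil$ disjoint intervals of length $Lt$. Placing that many blocks multiplies $\sigma$ by at most $1-1/(2L)$. After finitely many rounds, the untreated part of $A$ has volume less than $\varepsilon$. ∎

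### A.5 Proofs of the main results

**Proof of Theorem 3.2.** Both $M_K(\cdot,V)$ and the right-hand side of (2) are 1-Lipschitz in $L^1$. For the latter, use $\int|m_p-m_{p'}|\le\|p-p'\|_1$. Grid functions are dense, so the inequality $\ge$ follows from Proposition 3.5(a), applied with $V/(1+\varepsilon)$ and $\varepsilon\to0$.

For the converse, choose a nonincreasing step function $r\ge0$ of bounded support with $\|r-p^*\|_1\le\varepsilon$. Let $\ell$ be an integer exceeding the length of its support. Let $\xi_x$, for $x\in[N]^b$, be independent and uniform on $(0,\ell)$. Set $r_N(u,v)=r(\xi_{\lfloor Nv\rfloor})$ on $[0,\ell)\times[0,1)^b$, and $r_N=0$ elsewhere.

Whenever $m_r(t)>0$, the set $\{r_N>t\}$ has the form (3) with $\rho=m_r(t)/\ell$. There are finitely many such sets. As $\ell\to\infty$, we have $\lambda\ell\to m_r(t)$ and $\rho\sqrt\ell\to0$. Apply Proposition 3.6 at each level, taking first $\ell$ and then $N$ large. This gives a realization with
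$$
\|r_N^*-r\|_1\le\varepsilon,\qquad M_K(r_N,V)\le\int_0^\infty\Psi_K(m_r(t),V)\,dt+\varepsilon.
$$

Map each of the finitely many level sets of $r_N$ onto the corresponding level interval of $r_N^*$, preserving measure. This gives a measure-preserving $\sigma:\mathbb R^d\to(0,\infty)$ with $r_N=r_N^*\circ\sigma$ almost everywhere. The density $\tilde p=p^*\circ\sigma$ has rearrangement $p^*$, and $\|\tilde p-r_N\|_1\le2\varepsilon$. Hence $M_K(\tilde p,V)$ exceeds the right-hand side of (2) by at most $4\varepsilon$. ∎

**Proof of Theorem 3.1.** *Upper bounds.* Given $p$ and $\varepsilon>0$, there is a grid set $A$ with $\int_Ap>\tau$ and $|A|\le(1+\varepsilon)V_\tau(p)$. To find one, add a small set of positive probability to an HDR and approximate the result.

For $D=2$ and $K\ge2$, the regions of Proposition 3.5(b) eventually have coverage greater than $\tau$. This gives both upper bounds. For $D\ge3$, take a ball of volume $(1+\varepsilon)|A|$. After refining the grid, it contains a grid set $B$ with $|B|\ge|A|$. Proposition 3.7 then gives one component with coverage greater than $\tau$. Extra layers can be the identity and extra components arbitrarily small. Both ratios are at least one by definition, so they equal one.

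*Lower bounds.* Apply Proposition 3.6 with $\rho=1/\ell$, and let $N$ grow sufficiently fast as $\ell\to\infty$. A diagonal argument over rational $V$, followed by monotonicity and continuity, gives sets $A^\ell$ with $|A^\ell|\to1$ and
$$
\limsup_\ell M_{K'}(\mathbf 1_{A^\ell},V)\le\Psi_{K'}(1,V)\qquad\text{for }K'\in\{1,K\}\text{ and all }V>0.\tag{7}
$$
We can also ensure that the corresponding limit for $(1,K)$-regions is zero.

Let $p_\ell$ spread mass $\tau$ uniformly on $A^\ell$, and spread the remaining mass with density $1/\ell$ on a disjoint set. Then $V_\tau(p_\ell)=|A^\ell|$ for large $\ell$.

Suppose that, along a subsequence, regions $C^\ell$ have bounded volume and coverage at least $\tau-o(1)$ under $p_\ell$. Their mass outside $A^\ell$ tends to zero, so $|A^\ell\cap C^\ell|\to1$. Their proxies are bounded as well. This is impossible at depth one, so both ratios are infinite there.

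At depth two, pass to a further subsequence along which $|C_k^\ell|\to v_k$ for every $k$. By (7), $\Psi_K(1,\sum_kv_k)\ge1$. By (1), it follows that
$$
c_K\sum_kv_k\ge1.
$$
This is impossible for $K=1$, and for $K\ge2$ it proves $\kappa^{\rm proxy}_{2,K}\ge1/c_K$. It also shows that some $v_k$ is at least $1/(Kc_K)$. Applying (7) with $K'=1$ to that component gives
$$
\liminf_\ell|C_k^\ell\setminus A^\ell|\ge v_k-\Psi_1(1,v_k)=v_ke^{-1/v_k}\ge\frac{e^{-Kc_K}}{Kc_K}.
$$
Since $|C^\ell|\ge|A^\ell\cap C^\ell|+|C_k^\ell\setminus A^\ell|$, the lower bound on $\kappa^{\rm vol}_{2,K}$ follows. ∎

**Proof of Remark 3.4.** Smooth functions and ReLU networks are dense among Borel functions for local convergence in measure. By Lemma A.1, restricting the shifts does not change $M_K$. It does not change the ratios either, because the regions constructed above have coverage strictly greater than $\tau$.

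Finite Gaussian mixtures are dense among densities in $L^1$. The map $p\mapsto V_\tau(p)$ is continuous in $L^1$, since $s\mapsto\int_0^sp^*$ depends continuously on $p$ in the uniform norm and is strictly increasing where it crosses $\tau$. The lower bounds needed only coverage $\tau-o(1)$. We may therefore replace each $p_\ell$ by a sufficiently close mixture. ∎

**Proof of Corollary 3.3.** Assume that the constant is finite. Enumerate the regions given by ReLU networks and ellipsoids with rational parameters. For each $x$, the preceding proofs show that some region in this list has conditional coverage greater than $\tau$ and volume at most $(\kappa^{\rm vol}_{D,K}+\varepsilon)V_\tau(p(\cdot\mid x))$.

Choose the first such region, which is a measurable choice, and write it as $\{G(x,\cdot)\le1\}$. Then $q_\tau(x)\le1$, so each component of $C_G(x)$ is contained in the corresponding component of the chosen region. Integrate over $x$ and let $\varepsilon\to0$. The argument for $\Omega$ is identical. Sharpness, including the infinite cases, follows from Theorem 3.1 with $X$ constant. ∎
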